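# Seeded Exploration: The Regret–Randomness Trade-off in Piecewise-Stationary Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise-stationary bandit with $K$ arms, $T$ rounds and an unknown number $M$ of segments, the optimal regret is $\tilde\Theta(\sqrt{KMT})$. Deterministic algorithms are known to attain this rate only when the change points are well separated, while the algorithms that need no such assumption toss coins throughout the horizon. We determine how much randomness is required. With $b$ random bits, the best achievable worst-case ratio of the regret to $\sqrt{KMT}$ is $\tilde\Theta(1+(T/K)^{1/6}2^{-b/3})$. Hence deterministic algorithms lose a polynomial factor, and $\frac12\log_2(T/K)$ bits are necessary and sufficient for the optimal rate, up to an additive $O(\log\log T)$. The upper bound comes from an explicit version of diminishing exploration in which one finite-field element positions all exploration sessions. For every $b$, we also characterize the trade-off between the regret without changes and the regret with $M$ segments, up to logarithmic factors.

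## 1 Introduction

A multi-armed bandit (MAB) learner repeatedly selects one of $K$ arms and sees only that arm's reward. In the piecewise-stationary model, the reward distributions change at unknown times, which divide the horizon into $M$ segments. An abandoned arm may become the best one, so the learner has to keep returning to it. The appropriate frequency depends on $M$, which is rarely known.

Two families of algorithms reach regret $\tilde O(\sqrt{KMT})$ without knowing $M$, and each has a cost. (i) *Deterministic exploration* (Besson et al., 2022; Li et al., 2024) is reproducible and can be planned in advance, but its guarantees require long segments. (ii) *Randomized replays* (Auer et al., 2019; Wei and Luo, 2021) handle arbitrary segments, but draw fresh randomness at all times. This leaves a basic question open. Is the spacing assumption an artifact of the analysis, or does adapting to $M$ require randomness? If it does, how much?

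We answer this question using the *diminishing exploration* of Li et al. (2024), who space exploration sessions in proportion to the square root of the time since the last alarm. Our key observation is that this spacing arranges time into square arrays. A stretch of $q^2$ slots receives about one session in each of its $q$ rows. We place these sessions on a line through the origin of the plane $\mathbb F_q^2$. Only the slope is random, so $\log_2q$ bits serve $q^2$ slots. The same bits can be reused at every time scale and after every restart.

**An Explicit Algorithm With a Short Seed.** With $\lfloor\frac12\log_2(T/K)\rfloor$ random bits in total, our algorithm has regret $\tilde O(\sqrt{KMT})$ for all $M$. It assumes nothing about the spacing or size of the changes.

**Matching Lower Bounds.** Removing more than $O(\log\log T)$ of these bits destroys the guarantee. In particular, no deterministic algorithm attains the optimal rate on all instances.

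**The Full Trade-off.** With $b$ bits and stationary regret $B$, the unavoidable extra regret is of order $KMT/(2^bB)$, capped at $T$. Each bit therefore quadruples the range of $M$ over which an algorithm can be near-optimal.

*Table 1: Guarantees without knowledge of $M$, up to logarithmic factors. The first two rows also depend on the size of the changes.*

| Algorithm | Arbitrary segments | Randomness | Regret |
|---|---|---|---|
| GLR-klUCB (Besson et al., 2022) | no | none | $\sqrt{KMT}$ |
| Diminishing exploration (Li et al., 2024) | no | none | $\sqrt{KMT}$ |
| AdSwitch (Auer et al., 2019) | yes | fresh coins throughout | $\sqrt{KMT}$ |
| MASTER (Wei and Luo, 2021) | yes | fresh coins throughout | $\sqrt{KMT}$ |
| **This paper** | yes | $\frac12\log_2(T/K)$ bits | $\sqrt{KMT}$ |
| **This paper** (optimal factor) | yes | $b$ bits | $(1+(T/K)^{1/6}2^{-b/3})\sqrt{KMT}$ |

### 1.1 Related Work

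**Deterministic Exploration.** Cao et al. (2019) tune a periodic schedule using $M$. Besson et al. (2022) increase the exploration rate with the number of alarms, whereas Li et al. (2024) decrease it with the time since the last alarm. Recent work carries these approaches to other bandit models (Gerogiannis et al., 2026; Li et al., 2026). These analyses rely on detecting each change before the next one occurs.

**Randomized Replays.** Replays at many scales, started with probabilities that decay over time, appear in Auer et al. (2019), Chen et al. (2019), Wei and Luo (2021) and Suk and Kpotufe (2022). From MASTER (Wei and Luo, 2021) we borrow the use of fresh copies of a base learner, with shorter copies interrupting longer ones. Our alarm is a simplification of its two tests. Those analyses use coins that are independent of the past. A reused seed is correlated with the restart times, so we replace this step by a maximal inequality.

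**Limits of Adaptation.** Garivier and Moulines (2011) trade stationary regret against switching regret by hiding an improvement where the learner seldom looks. Zhang (2026) proves an inequality of this type for noiseless rewards and one change. Our lower bound applies the hiding argument to all seeds at once. Marinov and Zimmert (2021) rule out adaptation to the number of switches against an adaptive adversary. Our environments are oblivious.

**Algorithms With Few Random Bits.** Online algorithms with a bounded seed go back to Reingold et al. (1994). Cosson and Massoulié (2024) study them for metrical task systems. We know of no earlier result of this kind for non-stationary bandits. Lemma A.4 adapts the standard second-moment count for point–line incidences over finite fields (see Vinh, 2011). The existence argument for Corollary 4.4 is in the spirit of Newman (1991).

## 2 Problem Formulation

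**Environment.** There are rounds $t=0,\dots,T-1$ and $K$ arms, with $2\le K\le T$. In round $t$, arm $k$ has a reward distribution on $[0,1]$ with mean $\mu_{k,t}$. Rewards in different rounds are independent. The learner pulls $A_t$ and observes its reward $X_t$. A *segment* is an interval on which no distribution changes. The distributions are fixed in advance and may depend on the description of the algorithm.

**Algorithms With $b$ Bits.** A *$b$-bit algorithm* draws a seed $s$ uniformly from $\{0,\dots,n-1\}$, where $n=2^b$. Its actions are deterministic functions of $s$, $K$, $T$ and the past observations. The environment does not depend on $s$. Deterministic algorithms correspond to $b=0$.

**Regret.** We write $\mathcal R_M$ for the supremum of
$$\sum_t\max_k\mu_{k,t}-\mathbb E\sum_tX_t$$
over environments with at most $M$ segments. Every algorithm, however randomized, satisfies
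$$\mathcal R_M=\Omega(\sqrt{KMT})\qquad\text{for }M\le T/K.\tag{1}$$
This standard bound follows by placing independent copies of the stationary hard instance of Auer et al. (2002b) in $M$ equal segments. The *price of adaptation* with $b$ bits is
$$\rho^*(b)=\inf_{b\text{-bit algorithms}}\ \max_{1\le M\le T/K}\frac{\mathcal R_M}{\sqrt{KMT}}.$$
All hidden constants are absolute, and a tilde hides powers of $\log T$.

## 3 The Proposed Framework: Seeded Exploration

The algorithm runs in *epochs*, separated by restarts. The *age* of round $t$ is $t-\tau$, where $\tau$ is the first round of its epoch. An integer parameter $L\ge0$ sets the maximal epoch length $H=K4^L\le T$.

### 3.1 Seeded Diminishing Exploration

The *scales* are $\ell\in\{K,4K,\dots,H\}$. The $\ell$-*cell* with index $c$ is the interval $[c\ell,(c+1)\ell)$. Any two cells are nested or disjoint.

For $q\in\{1,2,4,\dots,2^L\}$, write the index of a cell as $c=iq^2+jq+p$ with $0\le j,p<q$. We call $i$ its *block*, $j$ its *row* and $p$ its *position*. A block of $\ell$-cells is thus an interval of $\ell q^2$ rounds.

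A *marking rule* is a family of functions $\phi_q(s,j)\in\{0,\dots,q-1\}$. A cell is *$q$-marked* if $p=\phi_q(s,j)$, so each row has exactly one marked cell. An $\ell$-cell that begins at age $a$ becomes a *probe* if
$$\text{it is $q$-marked for some $q$ with }\ a<\ell q^2\le H.\tag{2}$$

At age $a$, probes of length $\ell$ therefore occur about once every $\sqrt{\ell a}$ rounds. This is the diminishing schedule, run at every scale. The marks are tied to absolute time, and only their density depends on the last restart. This lets us compare runs that use different seeds and restart at different times.

### 3.2 Integrating a Change Detector With Seeded Exploration

Set
$$\lambda=3\ln T,\qquad\kappa=8\sqrt{K\lambda},\qquad\Gamma=9(L+1)\kappa.$$
The base learner is UCB (Auer et al., 2002a). It gives an arm with $\nu$ samples the index $\hat\mu+\sqrt{\lambda/\nu}$, or $+\infty$ if $\nu=0$, and breaks ties by arm number. The detector maintains a lower estimate $\theta$ of the best mean. It raises an alarm when the reward collected in the epoch is too small to be consistent with $\theta$.

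**Algorithm 1: UCB with seeded exploration.** Draw $s$ once. Set $\tau=0$ and $\theta=0$, and create a *main* copy of UCB. In each round $t$:

1. Create a fresh copy of UCB for each probe that begins at $t$.
2. Let the copy of the shortest probe containing $t$ choose $A_t$, or the main copy if there is no such probe. Only this copy receives $X_t$.
3. For each probe $P$ that ends at $t$, set $\theta\leftarrow\max\{\theta,\ |P|^{-1}\sum_{r\in P}X_r-\kappa/\sqrt{|P|}\}$.
4. Let $u=t-\tau+1$. Raise an *alarm* if $u\theta-\sum_{r=\tau}^tX_r>\Gamma\sqrt u$.
5. If there is an alarm or $u=H$, discard all probes and copies, set $\tau=t+1$ and $\theta=0$, and create a new main copy.

## 4 Regret Analysis

The regret depends on the marking rule through one combinatorial quantity. Fix $q$ and consider a block of $q^2$ cells. A *profile* with $m$ *runs* consists of $m$ disjoint nonempty intervals of cells, each carrying a real value.

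Given an interval $I$ of cells and a real number $y$, the *level set* $G(I,y)$ consists of the cells of $I$ that lie in runs of value greater than $y$. A set of cells is *blind* for seed $s$ if it contains no $q$-marked cell. Let $Z_s$ be the largest size of a blind level set.

**Definition 4.1.** A marking rule is *$(\alpha,\beta)$-dense* if, for every $q\in\{1,2,\dots,2^L\}$ and every profile with $m$ runs,
$$\mathbb E_sZ_s\le q(\alpha\sqrt m+\beta m).$$

The maximum over $I$ and $y$ is inside the expectation. This allows the restart times and $\theta$ to depend on the seed in any way.

**Theorem 4.2.** *With an $(\alpha,\beta)$-dense rule, where $\alpha\ge1$ and $\beta\ge0$, Algorithm 1 satisfies, for all $M$,*
$$\mathcal R_M=O\Big(\log^{7/2}T\cdot\big[\underbrace{T2^{-L}}_{(a)}+\underbrace{\alpha\sqrt{KMT}}_{(b)}+\underbrace{\beta KM2^L}_{(c)}\big]\Big).$$

Term (a) pays for the forced restarts. Term (b) covers exploration and detection delay. Term (c) accounts for changes placed so as to avoid particular seeds. All proofs are in Appendix A.

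### 4.1 Integration With Marking Rules

**Integration with the linear rule.** Let $d=\min\{q,n\}$. Identify $\{0,\dots,d-1\}$ with the field $\mathbb F_d$ so that addition is bitwise XOR, and write $\odot$ for field multiplication. Define
$$\phi_q(s,j)=\frac qd\cdot\big((s\bmod d)\odot(j\bmod d)\big),$$
with $\phi_q=0$ if $d=1$. Evaluating a mark takes one field multiplication.

**Corollary 4.3 (Regret of the linear rule).** *For all $M$,*
$$\mathcal R_M=O\Big(\log^{9/2}T\cdot\big[T2^{-L}+\max\{1,2^{(L-b)/2}\}\sqrt{KMT}\big]\Big).$$
*In particular, $b=L=\lfloor\frac12\log_2(T/K)\rfloor$ gives $\mathcal R_M=\tilde O(\sqrt{KMT})$ for all $M$.*

**Integration with a tabulated rule.** When $b<L$, a suitable fixed table gives a better bound for small $M$. The table is public, and exhaustive search finds it without randomness.

**Corollary 4.4 (Regret of the tabulated rule).** *For all $b$ and $L$, some marking rule gives, for all $M$,*
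$$\mathcal R_M=O\Big(\log^{9/2}T\cdot\big[T2^{-L}+\sqrt{KMT}+KM2^{L-b}\big]\Big).$$

### 4.2 Matching Lower Bounds

**Theorem 4.5.** *Suppose that a $b$-bit algorithm has $\mathcal R_1\le B$, where $K\le2^bB\le KT/8$. Then for all $M\ge3$,*
$$\mathcal R_M\ge\min\Big\{\frac T4,\ \frac{KMT}{80\cdot2^bB}\Big\}.$$

The upper and lower bounds combine into our main result.

**Theorem 4.6 (Regret–randomness trade-off).**

1. *For every $b\ge0$,*
$$\rho^*(b)=\tilde\Theta\big(1+(T/K)^{1/6}2^{-b/3}\big),$$
*and the linear rule attains this price.*
2. *Let $\sqrt{KT}\le B\le T$ and*
$$F_M=\min\Big\{T,\ B+\sqrt{KMT}+\frac{KMT}{2^bB}\Big\}.$$
*Some $b$-bit algorithm has $\mathcal R_M=\tilde O(F_M)$ for all $M$. Every $b$-bit algorithm with $\mathcal R_1\le B$ has $\max\{B,\mathcal R_M\}=\Omega(F_M)$ for all $M\le T/K$.*
3. *Let $1\le M_0\le M_1\le T/K$ be integers. Then $\lceil\frac12\log_2(M_1/M_0)\rceil$ bits suffice for $\mathcal R_M=\tilde O(\sqrt{KMT})$ for all $M\in[M_0,M_1]$. Conversely, if $\mathcal R_M\le\rho\sqrt{KMT}$ on this range, with $\rho\ge1$, then*
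$$b\ge\tfrac12\log_2(M_1/M_0)-3\log_2\rho-O(1).$$

**Discussion.** By Theorem 4.5, a deterministic algorithm with stationary regret $\tilde O(\sqrt{KT})$ suffers linear regret on some instance with only $\tilde O(\sqrt{T/K})$ segments. Some restriction on the changes is therefore necessary for the deterministic methods in Table 1.

The hard instances have noiseless rewards in $\{0,\frac12,1\}$. With Bernoulli rewards, one might hope to use the reward noise in place of a seed. This fails, because the environment can spend change points to imitate noise.

**Proposition 4.7.** *Let $K=2$ and $\rho\ge1$. Suppose that a $b$-bit algorithm has regret at most $\rho\sqrt{2MT}$ in every Bernoulli environment with $M$ segments, for all $M$. Then $b\ge\frac12\log_2T-5\log_2\rho-O(1)$.*

## 5 Extension to Drifting Rewards and Other Base Learners

**Drifting rewards.** Let $V=\sum_t\max_k|\mu_{k,t+1}-\mu_{k,t}|$. The algorithm needs no modification to attain, up to logarithms, the minimax rate of Besbes et al. (2014).

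**Corollary 5.1.** *With the linear rule and $b=L=\lfloor\frac12\log_2(T/K)\rfloor$, Algorithm 1 has regret $\tilde O((KV)^{1/3}T^{2/3}+\sqrt{KT})$ for all $V$. Any algorithm with this guarantee needs $\frac12\log_2(T/K)-O(\log\log T)$ bits.*

**Other base learners.** Consider any action set and feedback model in which rewards lie in $[0,1]$ and the law of a round's feedback depends only on the action and the segment. Suppose that a deterministic learner has the following guarantee for some $\kappa\ge\sqrt\lambda$. In every stationary environment with optimal mean $v$, with probability at least $1-T^{-2}$, its first $u$ rewards sum to at least $uv-\kappa\sqrt u$ for all $u\le T$.

**Corollary 5.2.** *Run Algorithm 1 with this learner and this $\kappa$, scales $1,4,\dots,H=4^L$, the linear rule, and $b=L=\lfloor\frac12\log_2T\rfloor$. Its regret is $\tilde O(\kappa\sqrt{MT})$ for all $M$.*

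## 6 Concluding Remarks

Adapting to an unknown number of changes requires randomness, and $\frac12\log_2(T/K)$ bits is the right amount up to an additive $O(\log\log T)$. Diminishing exploration attains this bound when its sessions are placed on a random line.

The results have three limitations. The logarithmic factors are not optimized and exceed those of AdSwitch. Parts 2 and 3 of Theorem 4.6 use a table for which we have no efficient construction. Finally, the lower bounds use environments that can be noiseless, so they do not apply to models that guarantee a minimum level of reward noise.

## A Proof Detail

### A.1 Proof of Theorem 4.2

To cover Section 5 at the same time, this subsection uses a weaker notion of segment. We assume only that the horizon is split into at most $M$ fixed intervals $S$, on each of which every arm's mean varies by at most $\sqrt{K/|S|}$. The *value* of $S$ is $\max_{t\in S}\max_k\mu_{k,t}$. Let $v_t$ be the value of the segment containing $t$. The regret is at most $\mathbb E\sum_t(v_t-X_t)$.

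**Lemma A.1 (Good event).** *For every seed, the following hold with probability at least $1-1/T$.*

*(G1) Every interval $I$ inside a segment satisfies $\sum_{t\in I}(X_t-v_t)\le\kappa\sqrt{|I|}$.*

*(G2) If the first $u$ plays of a copy lie in one segment, then the sum of $v_t-X_t$ over these plays is at most $\kappa\sqrt u$.*

*Proof.* Let $\xi_t=X_t-\mu_{A_t,t}$. By the Azuma–Hoeffding inequality, the sum of $\xi_t$ over at most $\nu$ predictably selected rounds exceeds $\sqrt{\lambda\nu}$ with probability at most $e^{-2\lambda}=T^{-6}$. The same holds for $-\xi_t$.

Index the copies by the round of their first play. We apply this bound to the upper tail on each interval, to the lower tail on the first $u$ plays of each copy, and to both tails on the first $\nu$ pulls of each arm by each copy. There are at most $4T^3$ events, so all these bounds hold with probability at least $1-4T^{-3}\ge1-1/T$. Property (G1) follows because $\mu_{A_t,t}\le v_t$.

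For (G2), let the segment $S$ have value $v$, and put $\gamma=\sqrt{K/|S|}\le\sqrt{K/u}$. At each of the $u$ plays, the arm attaining $v$ has index at least $v-\gamma$. If the chosen arm has $\nu\ge1$ samples, its index is at most $\mu_{A_t,t}+\gamma+2\sqrt{\lambda/\nu}$. Hence
$$v-\mu_{A_t,t}\le2\gamma+2\sqrt{\lambda/\nu}.$$
At most $\min\{K,u\}\le\sqrt{Ku}$ plays have $\nu=0$. Summing over the plays and adding the noise gives at most
$$3\sqrt{Ku}+4\sqrt{\lambda Ku}+\sqrt{\lambda u}\le\kappa\sqrt u.\qquad\square$$

We work on this event until the last step of the proof.

**Lemma A.2 (Cost of the schedule).** *Let $I$ be an interval of $u$ rounds inside one segment. If $I$ is an initial part of an epoch or a completed probe, then $\sum_{t\in I}(v_t-X_t)\le\Gamma\sqrt u$.*

*Proof.* Every copy that plays in $I$ was created in $I$. This is clear for an initial part of an epoch. For a probe, it holds because cells are nested and shorter probes have priority. So (G2) applies to each such copy.

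The main copy contributes at most $\kappa\sqrt u$. So does each scale $\ell>u$, since at most one of its cells begins in $I$.

Fix $\ell\le u$. The cells that satisfy (2) with a given $q$ begin in an interval of at most $\min\{u,\ell q^2\}$ rounds. This interval meets at most $\min\{u/(\ell q),q\}+2$ rows, each with one mark. Summing over the powers of two $q$, at most $4\sqrt{u/\ell}+2(L+1)$ probes of scale $\ell$ begin in $I$. Each contributes at most $\kappa\sqrt\ell$.

There are $L+1$ scales, and $\sum_{\ell\le u}\sqrt\ell\le2\sqrt u$. The total is thus at most $(1+8(L+1))\kappa\sqrt u\le\Gamma\sqrt u$. $\square$

Suppose that an initial part of an epoch lies in one segment, of value $v$. Then $\theta\le v$ by (G1), and Lemma A.2 shows that no alarm is raised. Every epoch ending in an alarm therefore meets two segments. Counting also the forced restarts and the final epoch,
$$\text{the number of epochs is at most }M+T/H.\tag{3}$$

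For scales $\ell\le h$, an $h$-cell $D$ is a block of $\ell$-cells with $q=\sqrt{h/\ell}$. The environment induces a profile on it. Each segment contributes the run of $\ell$-cells of $D$ that it contains, if there are any, with the segment's value. Let $Z_s(\ell,D)$ be the largest size of a blind level set of this profile. The profile depends on neither the seed nor the realized rewards.

For an epoch $E$, let $E^-$ be $E$ without its last round. The *pieces* of $E$ are the nonempty intersections of $E^-$ with segments.

**Lemma A.3 (Regret in one epoch).** *Let $h$ be the smallest scale with $h\ge|E|$. Then*
$$\sum_{t\in E}(v_t-X_t)\le4\Gamma\sqrt{|E|}+12\Gamma\sum_{\text{pieces }J}\sqrt{|J|}+2\Gamma\sum_D\sum_{\ell\le h}\sqrt\ell\,Z_s(\ell,D),$$
*where $D$ ranges over the at most two $h$-cells that meet $E$.*

*Proof.* The last round costs at most $1$, so assume that $E^-$ is nonempty. Let $\theta$ be the estimate at the end of $E^-$. No alarm was raised then, so
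$$\sum_{t\in E^-}(\theta-X_t)\le\Gamma\sqrt{|E|}.$$
It remains to bound $\sum_{t\in E^-}(v_t-\theta)$.

Put $\varepsilon_\ell=2\Gamma/\sqrt\ell$. These numbers halve from one scale to the next, and the first is at least $1$. Hence every $x\le1$ satisfies
$$x\le\varepsilon_h+\sum_{\ell\le h}\varepsilon_\ell\,\mathbf 1\{x>\varepsilon_\ell\}.\tag{4}$$

Fix $\ell\le h$ and let $q=\sqrt{h/\ell}$. Consider a $q$-marked $\ell$-cell inside a piece of value $v$. It begins at an age below $h=\ell q^2$, so by (2) it is a probe, and it is completed within $E^-$. Lemma A.2 and step 3 of the algorithm give
$$\theta\ge v-(\Gamma+\kappa)/\sqrt\ell\ge v-\varepsilon_\ell.$$
Thus no $\ell$-cell inside a piece of value greater than $\theta+\varepsilon_\ell$ is $q$-marked. Within each $D$, these cells form a blind level set.

A piece $J$ has at most $\min\{|J|,2\ell\}$ rounds outside the $\ell$-cells that it contains. Therefore
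$$\#\{t\in E^-:v_t-\theta>\varepsilon_\ell\}\le\ell\sum_DZ_s(\ell,D)+\sum_J\min\{|J|,2\ell\}.$$
Now sum (4) over $t\in E^-$ with $x=v_t-\theta$. The claim follows from $\varepsilon_h|E|\le2\Gamma\sqrt{|E|}$ and the geometric-series bound $\sum_\ell\min\{|J|,2\ell\}/\sqrt\ell\le6\sqrt{|J|}$. $\square$

*Proof of Theorem 4.2.* We sum Lemma A.3 over the epochs. By (3), there are at most $2M+T/H$ pieces in total. By Cauchy–Schwarz, both $\sum_E\sqrt{|E|}$ and $\sum_J\sqrt{|J|}$ are at most
$$W:=\sqrt{(2M+T/H)T}.$$

Consider the last term of Lemma A.3. It vanishes if $h$ is the smallest scale, since then $q=1$ and every cell is marked. Otherwise $|E|>h/4$. Let $m_D$ be the number of segments that meet $D$.

If $m_D=1$, every level set is an interval. A blind interval contains no full row, so it has fewer than $2q$ cells. Hence $\sqrt\ell\,Z_s(\ell,D)\le2\sqrt h\le4\sqrt{|E|}$. These terms contribute at most $16(L+1)\Gamma W$ in total.

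For the cells with $m_D\ge2$, note that an $h$-cell meets at most five epochs longer than $h/4$. On the good event we obtain
$$\sum_t(v_t-X_t)\le32(L+1)\Gamma W+10\Gamma\sum_h\sum_{\ell\le h}\ \sum_{\substack{h\text{-cells }D\\m_D\ge2}}\sqrt\ell\,Z_s(\ell,D).\tag{5}$$

The right side of (5) depends on the run only through $s$. By density,
$$\mathbb E_s\sqrt\ell\,Z_s(\ell,D)\le\sqrt h\,(\alpha\sqrt{m_D}+\beta m_D).$$
For fixed $h$, at most $2T/h$ cells meet the horizon, and $\sum_{D:m_D\ge2}m_D\le2M$. By Cauchy–Schwarz, the innermost sum in (5) has expectation at most $2\alpha\sqrt{MT}+2\beta M\sqrt H$.

Failure of the good event adds at most $1$. The regret is therefore
$$O\Big(\kappa(L+1)^3\big[T/\sqrt H+\alpha\sqrt{MT}+\beta M\sqrt H\big]\Big).\tag{6}$$
Substituting $\kappa=O(\sqrt{K\log T})$ and $\sqrt H=2^L\sqrt K$ completes the proof. $\square$

### A.2 Proof of Integration With the Linear Rule

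**Lemma A.4 (Missing a fixed set).** *Let $G$ be a union of at most $r$ disjoint intervals of cells in a block, with $|G|=x>0$. Under the linear rule,*
$$\Pr_s(G\text{ is blind})\le\frac{16rq^3}{dx^2}.$$

*Proof.* If $x\ge2rq$, one of the intervals contains a full row, and the probability is zero. If $x<4rq/d$, the claimed bound exceeds $4q^2/x\ge4$. So assume $4rq/d\le x<2rq$.

Let $w$ be the largest power of two with $w\le x/(4r)$. Then $q/d\le w<q$. Split each row into aligned *windows* of $w$ cells, giving $q^2/w$ windows in the block. The number $z$ of windows contained in $G$ satisfies $z\ge x/w-2r\ge x/(2w)$. Since $w>x/(8r)$,
$$zw^2\ge x^2/(16r).\tag{7}$$

The slope $s\bmod d$ is uniform on $\mathbb F_d$. Let $\Sigma$ be the set of slopes for which $G$ is blind, and assume that it is nonempty. For a window $\omega$, let $N(\omega)$ count the slopes in $\Sigma$ that mark a cell of $\omega$. Each slope marks $q$ cells, so $\sum_\omega N(\omega)=|\Sigma|q$. The average of $N$ over windows is $\bar N=|\Sigma|w/q$.

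Two distinct slopes $\sigma,\sigma'$ mark the same window of row $j$ exactly when
$$(\sigma\oplus\sigma')\odot(j\bmod d)\in\{0,\dots,wd/q-1\},$$
where $\oplus$ is XOR. Multiplication by a nonzero field element is a bijection. So this holds for $wd/q$ residues modulo $d$, and hence for exactly $w$ rows. It follows that
$$\sum_\omega(N(\omega)-\bar N)^2=|\Sigma|q+|\Sigma|(|\Sigma|-1)w-|\Sigma|^2w\le|\Sigma|q.$$

Each of the $z$ windows inside $G$ has $N(\omega)=0$. Thus $z\bar N^2\le|\Sigma|q$, which gives $|\Sigma|\le q^3/(zw^2)$. Divide by $d$ and apply (7). $\square$

**Lemma A.5 (Maximal inequality).** *Under the linear rule, every profile with $m$ runs satisfies*
$$\mathbb E_sZ_s\le20(2L+1)\,q\sqrt{mq/d}.$$

*Proof.* The case $m=0$ is trivial. Number the runs $0,\dots,m-1$ from left to right. A *group of order $i$* consists of the runs with indices in an interval $[a2^i,(a+1)2^i)\subseteq[0,m)$, where $a$ is an integer. Since $m\le q^2\le4^L$, there are at most $2L+1$ orders.

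For a group and a threshold $y$, consider the union of the group's runs of value greater than $y$. Let $Y_i$ be the largest size of a blind set of this form, over all thresholds and all groups of order $i$.

For one group, these sets are nested as $y$ varies. If one of size at least $x$ is blind, then so is the smallest one of size at least $x$, and the latter does not depend on $s$. Lemma A.4 and a union bound over at most $m/2^i$ groups give
$$\Pr(Y_i\ge x)\le\frac m{2^i}\cdot\frac{16\cdot2^iq^3}{dx^2}=\frac{16mq^3}{dx^2}.$$
Integrating the minimum of this bound and $1$ yields $\mathbb EY_i\le8q\sqrt{mq/d}$.

Now let $G(I,y)$ be blind. The interval $I$ contains a consecutive range of whole runs and cuts at most two further runs. Each cut run contributes at most one blind interval, which has fewer than $2q$ cells. The range of whole runs is a disjoint union of groups, with at most two of each order. Hence $Z_s\le4q+2\sum_iY_i$, and the claim follows. $\square$

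*Proof of Corollary 4.3.* We have $q/d\le\max\{1,2^{L-b}\}$. By Lemma A.5, the linear rule is $(\alpha,0)$-dense with $\alpha=20(2L+1)\max\{1,2^{(L-b)/2}\}$. Apply Theorem 4.2. $\square$

### A.3 Proof of Integration With the Tabulated Rule

*Proof of Corollary 4.4.* For $q=1$ we have $Z_s=0$. For $q\ge2$, draw the entries $\phi_q(s,j)$ independently and uniformly. A fixed set $G$ with $g_j$ cells in row $j$ is blind for a fixed seed with probability
$$\prod_j(1-g_j/q)\le e^{-|G|/q}.$$
These events are independent across seeds.

Breaking ties between values only adds level sets, so we may assume that the values in a profile are distinct. Its level sets are then determined by the list of its runs in order of value. There are at most $q^{4m}$ such lists with $m$ runs. Each has at most $\frac12q^2(q^2+1)(m+1)\le q^6$ level sets.

Fix a list. A union bound over the choice of one level set for each of the $n$ seeds gives
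$$\Pr\Big(\sum_sZ_s>6q(n+m)\ln q\Big)\le q^{6n}q^{-6(n+m)}=q^{-6m}.$$
The sum over all lists is at most $\sum_{m\ge1}q^{-2m}\le1/3$. So for each $q$, some table satisfies
$$\mathbb E_sZ_s\le6q(1+m/n)\ln q$$
for every profile. This is a finite condition, so exhaustive search finds such a table.

The resulting rule is $(\alpha,\beta)$-dense with $\alpha=6(L+1)$ and $\beta=6(L+1)2^{-b}$. Apply Theorem 4.2. $\square$

### A.4 Proof of Section 4.2

*Proof of Theorem 4.5.* Consider the stationary environment in which arm $1$ always pays $\frac12$ and every other arm pays $0$. Each seed produces a fixed sequence of actions. The expected number of pulls of arms other than $1$ is at most $2B$. So some arm $k\ne1$ is pulled at most $2B/(K-1)\le4B/K$ times in expectation.

Let $U$ be the set of rounds in which at least one seed pulls $k$. Then
$$|U|\le4nB/K\le T/2,\qquad|U|+1\le5nB/K.$$
The complement of $U$ has at least $T/2$ rounds and consists of at most $|U|+1$ intervals. Select the $g=\lfloor(M-1)/2\rfloor\ge M/4$ longest intervals, or all of them if there are fewer. Their total length is at least
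$$\frac T2\min\Big\{1,\frac g{|U|+1}\Big\}\ge\frac T2\min\Big\{1,\frac{KM}{20nB}\Big\}.$$

Modify the environment so that arm $k$ pays $1$ on the selected intervals. There are now at most $2g+1\le M$ segments. By induction on $t$, each seed takes the same actions and sees the same rewards as before. It therefore loses at least $\frac12$ in every selected round, and its regret in every other round is nonnegative. $\square$

*Proof of Theorem 4.6.* Write $Q=\sqrt{T/K}$, so that $(T/K)^{1/6}2^{-b/3}=(Q/n)^{1/3}$.

*Part 1.* For the upper bound, take the largest $L$ with $2^L\le\min\{Q,Q^{2/3}n^{1/3}\}$. Then
$$T2^{-L}\le2\sqrt{KT}\max\{1,(Q/n)^{1/3}\},\qquad2^{(L-b)/2}\le(Q/n)^{1/3},$$
and Corollary 4.3 applies.

For the lower bound, (1) gives $\rho^*(b)=\Omega(1)$. It therefore suffices to treat $n\le Q$ and an algorithm with $\mathcal R_M\le\rho\sqrt{KMT}$ for all $M\le Q^2$, where $\rho\ge1$. Set
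$$B=\rho\sqrt{KT},\qquad M=\lceil20nB/K\rceil\le21n\rho Q.$$
If $M>Q^2$, then $\rho>Q/(21n)\ge(Q/n)^{1/3}/21$. Otherwise $nB\le KM/20\le T/20$, and Theorem 4.5 gives $T/4\le\rho\sqrt{KMT}$. Squaring and using $M\le21n\rho Q$ yields $\rho^3\ge Q/(336n)$.

*Part 2.* For the upper bound, apply Corollary 4.4 with the largest $L$ such that $2^L\le T/B$.

For the lower bound, (1) accounts for the term $\sqrt{KMT}$. If $M\le2$, then $KMT/(nB)\le2B$. If $nB>KT/8$, then $KMT/(nB)<8M\le8\sqrt{KMT}$. In all other cases Theorem 4.5 applies, since $B\ge\sqrt{KT}\ge K$.

*Part 3.* For sufficiency, use Part 2 with $B=\sqrt{KM_0T}$. For $M\in[M_0,M_1]$, each of the three summands in $F_M$ is at most $\sqrt{KMT}$.

For necessity, we have $\mathcal R_1\le\mathcal R_{M_0}\le B:=\rho\sqrt{KM_0T}$. Let $M=\lfloor M_1/(17\rho^2)\rfloor$. If $M<\max\{3,M_0\}$, then $M_1/M_0=O(\rho^2)$ and the claim is trivial. If $nB>KT/8$, then $n>\sqrt{M_1/M_0}/(8\rho)$, which suffices.

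Otherwise Theorem 4.5 applies. Since $\mathcal R_M\le\rho\sqrt{KMT}<T/4$, it gives $KMT/(80nB)\le\rho\sqrt{KMT}$. Hence
$$n\ge\frac{\sqrt{M/M_0}}{80\rho^2}=\Omega\Big(\frac{\sqrt{M_1/M_0}}{\rho^3}\Big).\qquad\square$$

*Proof of Proposition 4.7.* Let $B=\rho\sqrt{2T}$. If $nB>T/16$, the claim holds. Otherwise set $p=\sqrt{nB/T}\le\frac14$. Let arm $1$ be Bernoulli with mean $p$, and let arm $2$ pay $0$.

Draw the rewards $x\in\{0,1\}^T$ of arm $1$ in advance, and let $|x|$ be the number of ones. Let $U(x)$ be the set of rounds in which some seed pulls arm $2$. Each such pull costs $p$, so $\mathbb E|U(x)|\le nB/p=pT$. Since also $\mathbb E|x|=pT$, some $x$ satisfies
$$|x|+|U(x)|\le2pT\le T/2.$$

Fix this $x$. In a new environment, arm $1$ pays $x_t$ in round $t$, while arm $2$ pays $0$ on $U(x)$ and $1$ elsewhere. This Bernoulli environment has $M\le4pT+1\le5pT$ segments.

Every seed behaves as it did on $x$. It loses $1$ in each round $t\notin U(x)$ with $x_t=0$, so the regret is at least $T/2$. Thus $T/2\le\rho T\sqrt{10p}$, which gives $p\ge1/(40\rho^2)$. We conclude that $n=p^2T/B=\Omega(\sqrt T/\rho^5)$. $\square$

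### A.5 Proof of Section 5

*Proof of Corollary 5.1.* Split the horizon greedily, extending each interval $S$ for as long as its internal variation stays at most $\sqrt{K/|S|}$. The resulting intervals $S_1,\dots,S_M$ are segments in the sense of Appendix A.1.

For $i<M$, let $V_i$ be the variation of $S_i$, including the step into $S_{i+1}$. Then $V_i>\sqrt{K/(2|S_i|)}$ and $\sum_iV_i\le V$. By Hölder's inequality,
$$M-1\le\sum_{i<M}\big(2|S_i|V_i^2/K\big)^{1/3}\le(2T/K)^{1/3}V^{2/3}.$$
Corollary 4.3 holds for such segments, and substituting this bound on $M$ gives the stated regret.

Conversely, suppose that the regret is always at most $\rho((KV)^{1/3}T^{2/3}+\sqrt{KT})$, with $\rho\ge1$. We show that $n=\Omega(Q/\rho^4)$, where $Q=\sqrt{T/K}$.

Set $B=\rho\sqrt{KT}$ and $M=\lceil20nB/K\rceil\le21n\rho Q$. The claim is immediate if $B\ge T/8$ or $nB>KT/8$. Otherwise, the environment in the proof of Theorem 4.5 has $V\le M$ and regret at least $T/4$. Hence $T/8\le\rho(KM)^{1/3}T^{2/3}$, that is, $M\ge Q^2/(8\rho)^3$. Together with $M\le21n\rho Q$, this proves the claim. $\square$

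*Proof of Corollary 5.2.* Property (G1) follows as in Lemma A.1, because $\kappa\ge\sqrt\lambda$.

For (G2), condition on the history before a copy's first play. Until the segment ends or the copy is discarded, its own observations are distributed as in a stationary run. The assumed guarantee and a union bound over at most $T$ copies give (G2) with probability at least $1-1/T$.

The rest of Appendix A.1 uses only (G1), (G2) and the fact that the smallest scale is at most $\kappa^2$. So (6) holds with $H=4^L>T/4$, and Lemma A.5 gives $\alpha=O(\log T)$ and $\beta=0$. $\square$
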